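# Polylogarithmic Scaling is Possible With the Wrong Kernel: Neural Operators for Structured Families of BSDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Furuya and Kratsios approximate the solution operator of a family of non-Markovian BSDEs by a neural operator (NO) with polynomially many parameters in $1/\varepsilon$. Their layers integrate against the singular part of the Green's function of the associated elliptic equation. We ask whether this kernel needs any relation to the equation. It does not.

For analytic coefficients, Lipschitz sources and any smooth domain, their architecture attains error $\varepsilon$ with $O(\log^{\max(5,d)}(1/\varepsilon))$ parameters when the kernel is any kernel with a Riesz–Matérn singularity, such as $e^{-|x-y|}$. One set of weights serves a whole bounded family of kernels, so the network need not know which kernel it is using. The main step shows that an unknown singular kernel can simulate lattice stencils at every scale, up to the boundary, in polylogarithmic depth.

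Analytic kernels, such as the Gaussian, force polynomial cost. Consequently, for an analytic profile $k$, the kernel $k(|x-y|)$ gives polylogarithmic scaling exactly when some odd derivative of $k$ is nonzero at the origin.

## 1 Introduction

A common way to inform a neural operator is to build in the part of the solution operator that is known analytically. Furuya and Kratsios [FK] split a Green's function as $G=\Phi+\Psi$, hard-code the singular part $\Phi$, and approximate $\Psi$ by wavelets. Their network has rank $O(\varepsilon^{-d})$ and $O(\varepsilon^{-2d}\log(1/\varepsilon))$ parameters.

The kernel $\Phi$ has two features: it comes from the equation, and it is singular. This paper separates their effects.

### 1.1 The NO Approximation Landscape: Informed vs. Uninformed Kernels

#### 1.1.1 Well-Understood Regime: Algebraic Rates

A spatial average already makes an NO universal [LLS]. For semilinear elliptic problems, finite-rank kernels give polynomial scaling [FKPR]. Subtracting a known fundamental solution improves algebraic rates [CDRZ], and Ewald-type layers approximate singular integrals at algebraic rates [HHWZZ].

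#### 1.1.2 Known Polylogarithmic Regimes

The polylogarithmic bounds closest to ours have two sources. The first is analyticity of the input data [MS], which fails for a Lipschitz ball of sources. The second is an architecture with stencils and a grid hierarchy built in. Heiß, Gühring and Eigel [HGE] emulate multigrid on a square by U-Nets with $O(\log^2(1/h))$ weights; see also [HLX]. Differential and localized kernels have likewise been added to NOs as separate layer types [LS].

#### 1.1.3 The Gap: Must the Kernel Know the Equation?

The architecture of [FK] has no stencils, no grids and no trainable length scale. At bounded rank, its only nonlocal operation of infinite rank is one frozen smoothing operator. What happens if that operator is the wrong one?

### 1.2 Main Contribution: The Singularity Suffices

Let $\mathcal D\subset\mathbb R^d$ be a bounded domain, $\mathcal L=\operatorname{tr}(\gamma\nabla^2)+\mu\cdot\nabla$ and $\Sigma=\sqrt{2\gamma}$. For a Brownian motion $W_\cdot$ and a bounded predictable process $\beta$, put $\Upsilon_t=\exp(-\int_0^t\beta_s^\top dW_s-\frac12\int_0^t|\beta_s|^2ds)$. The family of [FK], indexed by $(f,g)$, is

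$$
\begin{aligned}
X_t&=x+\int_0^t[\mu(X_s)+\Sigma(X_s)\beta_s]\,ds+\int_0^t\Sigma(X_s)\,dW_s,\\
Y_t&=\frac{g(X_\tau)}{\Upsilon_\tau}+\int_{t\wedge\tau}^\tau\Big[\frac{\alpha(X_s,\Upsilon_sY_s)-f(X_s)}{\Upsilon_s}-2Z_s\beta_s+|\beta_s|^2Y_s\Big]ds-\int_{t\wedge\tau}^\tau Z_s\,dW_s,
\end{aligned}\tag{1}
$$

where $x\in\mathcal D$ and $\tau$ is the exit time of $X$ from $\mathcal D$. Its reference equation is

$$\mathcal Lu+\alpha(x,u)=f\ \text{ in }\mathcal D,\qquad u=g\ \text{ on }\partial\mathcal D.\tag{2}$$

We approximate both solution operators with constant width, constant rank and polylogarithmic depth. The kernel may have the wrong order, anisotropy and sign, and it may be many times continuously differentiable.

The network uses the kernel only to pass numbers between lattice sites, in three steps.

1. Modulating the kernel at high frequency turns it into a differentiator. This lets the network sample a function and hold each sample on a small cube.
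2. Multipoles on these cubes broadcast the samples. The error is a fixed fraction of the signal, because the sites interfere.
3. Sending the phases $e^{i2^kv}$ in place of $v$ turns this fixed accuracy into exponential accuracy.

Known test signals calibrate each use of the kernel. The resulting stencils then run a multilevel solver.

Several ingredients are classical. Step 3 follows Kitaev's phase estimation [Ki] and shift-map analog codes [VC]. Separating sites by colour is used in matrix probing [LLY], and making periodic patterns by folding is as in [Te]. The solver combines Zarantonello's iteration [Za] with the BPX preconditioner [BPX] on the unfitted spaces of [KY]. The lower bound counts sign patterns as in [BMM].

### 1.3 Organization of Paper

Sections 2 and 3 give the assumptions and the architecture. Section 4 states the results, Section 5 gives examples, and Section 6 discusses their scope. Proofs are in Section 7, with two standard lemmata proved in the appendix.

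## 2 Preliminaries

### 2.1 Notation

Write $Q(z,r)=z+[-r,r]^d$. A *lattice of spacing $h$* is a set $x_0+h\mathbb Z^d$. Tensors carry the Euclidean norm, and $\|\cdot\|_2$ is the $L^2$ norm. Constants $c,C>0$ may depend on the fixed problem and on the kernel family below. They never depend on accuracies, mesh sizes, the datum, or the member of that family.

### 2.2 Structural Assumptions

#### 2.2.1 Structure for Partial Differential Equations

**Assumption 1 (Coefficients).** The domain $\mathcal D$ is bounded, connected and $C^\infty$, and $d\ge3$. For $|z|<\delta_0$ we have $\alpha(x,z)=\sum_{k=2}^Ha_k(x)z^k$. The fields $\gamma,\mu,a_k$ are real-analytic near $\overline{\mathcal D}$, and $\gamma$ is symmetric positive definite.

Analyticity is not assumed in [FK]. We use it only to store these finitely many fields cheaply.

Let $w_g$ be the $\mathcal L$-harmonic lift of $g$, so that $\|w_g\|_{C^1}\le C\|g\|_{H^{(d+3)/2}}$. Let $\lambda_1>0$ be the principal Dirichlet eigenvalue of $-\mathcal L$.

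**Assumption 2 (Stable data).** The set $\mathcal I$ is bounded in $W^{1,\infty}(\mathcal D)\times H^{(d+3)/2}(\partial\mathcal D)$. There is $r<\delta_0$ such that $\partial_z\alpha<\lambda_1$ on $\overline{\mathcal D}\times[-r,r]$, and for each $(f,g)\in\mathcal I$, problem (2) has a solution $u_{f,g}\in C^2(\mathcal D)\cap C^1(\overline{\mathcal D})$ with $|u_{f,g}|\le r$.

Such a solution is unique by Lemma 5.

#### 2.2.2 Structural Assumptions for BSDEs

Fix a compact set $K_0\subset\mathcal D$ with nonempty interior. The data class of [FK] is

$$\mathcal X_\delta=\{(f,g):\ \|f\|_{W^{1,\infty}}\le\delta^2,\ \|g\|_{H^{(d+3)/2}}\le\delta^2,\ \operatorname{supp}f\subset K_0\}.$$

**Assumption 3 (Stochastic setting).** The hypotheses of [FK, Corollary "FBNO approximation without domain lifting"] hold. In particular, $\mu$ and $\Sigma$ are globally Lipschitz and $\delta$ is small.

The *stochastic adapter* sends $v\in C^1(\overline{\mathcal D})$ to the pair defined, for $t\le\tau$, by

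$$Y^v_t=\Upsilon_t^{-1}v(X_t),\qquad Z^v_t=\Upsilon_t^{-1}[\nabla v(X_t)\Sigma(X_t)+v(X_t)\beta_t^\top].$$

Under Assumption 3, the following facts are proved in [FK].

* **(F1)** For data in $\mathcal X_\delta$, problem (2) has exactly one classical solution with $\|u\|_{C^1}\le\delta<\delta_0$. It satisfies $u=w_g+K_G(\alpha(\cdot,u)-f)$, where the Green operator $K_G$ obeys $\|K_G\|_{L^\infty\to C^1}\max_{|z|\le\delta}|\partial_z\alpha|\le\frac12$.
* **(F2)** The pair $(Y^u,Z^u)$ is the unique admissible solution of (1), in the sense of [FK]. For each $T<\infty$,
$$\mathbb E\sup_{t\le T\wedge\tau}\big(|Y^u_t-Y^v_t|+|Z^u_t-Z^v_t|\big)\le C_T\|u-v\|_{C^1}.$$
* **(F3)** Under $d\mathbb Q=\Upsilon_\tau\,d\mathbb P$, whose density process is $\Upsilon_{t\wedge\tau}$, the process $X$ is the $\mathcal L$-diffusion until $\tau$.

## 3 A Neural Operator With an Uninformed Kernel

### 3.1 The PDE Build

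Put $Kv(x)=\int_{\mathcal D}\Phi(x,y)v(y)\,dy$ and $\operatorname{ReQU}(t)=t_+^2$.

**Definition 1 (Neural operator [FK]).** Starting from $v_0=(f,w_g)$, apply $L$ layers

$$v_{\ell+1}=\operatorname{ReQU}\big(W^{(\ell)}v_\ell+C^{(\ell)}Kv_\ell+K_N^{(\ell)}v_\ell+b^{(\ell)}\big)+W_s^{(\ell)}v_\ell$$

of width at most $W$, followed by one scalar layer without activation. Here $K_N^{(\ell)}v=\sum_{n,n'\le N}C^{(\ell)}_{nn'}\langle\varphi_{n'},v\rangle\varphi_n$, and the biases lie in the span of the same $N$ continuous frame functions $\varphi_n$. We write $\Gamma^\Phi$ for the operator obtained from given weights and the kernel $\Phi$.

The *magnitude* of $\Gamma^\Phi$ is the least $M\ge2$ bounding all weights and, over the data class, the sup norms of all pre-activations and hidden states. Thus $\log M$ measures the dynamic range of the computation.

Our constructions have $K_N^{(\ell)}=0$ and biases affine in $x$. The coarse scaling functions of [FK] reproduce affine functions, so $N=O(1)$.

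**Definition 2 (Riesz–Matérn singularity).** A real kernel $\Phi$ is *singular of order $\sigma>1$* if $\Phi(x,y)=(2\pi)^{-d}\int e^{i(x-y)\cdot\xi}p(x,\xi)\,d\xi$ on $\overline{\mathcal D}^2$, as an oscillatory integral, where

$$\Big|\partial_x^\nu\partial_\xi^{\nu'}\big[p(x,\xi)\mp(1+\xi\cdot A(x)\xi)^{-\sigma/2}\big]\Big|\le C_{\nu\nu'}(1+|\xi|)^{-\sigma-\theta-|\nu'|}\quad\text{for all }\nu,\nu'.$$

Here the sign is fixed, $0<\theta\le1$, and $A$ is a smooth positive definite matrix field. A family $\mathfrak K$ of such kernels is *bounded* if its members share $\sigma,\theta,C_{\nu\nu'}$ and their fields $A$ are uniformly positive and bounded in $C^\infty$.

### 3.2 The BSDE Build

We compose $\Gamma^\Phi$ with the stochastic adapter. Let $\operatorname{Err}_T(\Gamma^\Phi)$ be the supremum over $\mathcal X_\delta$ of the expectation in (F2), with $u=u_{f,g}$ and $v=\Gamma^\Phi(f,w_g)$.

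## 4 Main Results

Throughout, $\mathfrak K$ is a bounded family of singular kernels and $0<\varepsilon<\frac12$.

### 4.1 Simultaneously Solving Families of BSDEs With an Unknown Kernel

**Theorem 1 (Polylogarithmic Scaling for BSDEs).** *Under Assumptions 1 and 3, for each $T>0$ there is one set of weights such that*

$$\sup_{\Phi\in\mathfrak K}\operatorname{Err}_T(\Gamma^\Phi)\le\varepsilon$$

*and*

$$L=O\big(\log^{\max(5,d)}(1/\varepsilon)\big),\qquad W=O(1),\qquad N=O(1),\qquad M\le\varepsilon^{-C}.\tag{3}$$

*The total number of parameters is $O(L)$. If $\gamma,\mu,a_k$ are polynomials on $\mathcal D$, the exponent is $5$ in every dimension.*

### 4.2 Simultaneously Solving Families of Semilinear Elliptic PDEs

The deterministic statement does not need small data.

**Theorem 2 (Polylogarithmic Scaling for PDEs).** *Under Assumptions 1 and 2, there is one set of weights satisfying (3) such that*

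$$\sup_{\Phi\in\mathfrak K}\ \sup_{(f,g)\in\mathcal I}\|\Gamma^\Phi(f,w_g)-u_{f,g}\|_{C^1(\overline{\mathcal D})}\le\varepsilon.$$

Both theorems rest on a result that involves no equation. A *block* is a sequence of layers of width $O(1)$, with $K_N^{(\ell)}=0$ and affine biases. A *plateau* is a $[0,1]$-valued tensor-product spline bump, equal to $1$ on a cube and supported in the interior of a larger concentric cube. The splines are specified in Appendix A.1.

**Theorem 3 (Simulation of Stencils).** *Let $\psi$ be a finite linear combination of plateaus whose supporting cubes omit the origin. There is $h_*>0$ with the following property. Let $0<\eta\le h\le h_*$, and let $\mathbb L$ be a lattice of spacing $h$ with $\operatorname{dist}(\mathbb L,\partial\mathcal D)\ge\eta$. Then one block of depth $O(\log^2(1/\eta))$ and magnitude at most $\eta^{-C}$ approximates*

$$T_\psi v(x)=\sum_{z\in\mathbb L\cap\mathcal D}v(z)\,\psi\Big(\frac{x-z}h\Big)$$

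*within $\eta$ in $C^1(\overline{\mathcal D})$, for all $\Phi\in\mathfrak K$ and all $v$ with $\|v\|_{W^{1,\infty}}\le1/\eta$.*

### 4.3 Analytic Kernels Force Polynomial Scaling

**Theorem 4 (Lower Bound).** *Let Assumptions 1 and 3 hold, let $T>0$, and let $\Phi$ be real-analytic near $\overline{\mathcal D}^2$. For any frame and any weights, $\operatorname{Err}_T(\Gamma^\Phi)\le\varepsilon$ implies*

$$\max\{L,W,N,\log M\}\ge c\,\varepsilon^{-1/10}.$$

**Corollary 1 (Dichotomy).** *Let Assumptions 1 and 3 hold. Let $\Phi(x,y)=k(|x-y|)$, with $k$ real-analytic near $[0,\operatorname{diam}\mathcal D]$. Then $\operatorname{Err}_T\le\varepsilon$ is attainable with $L,W,N,\log M$ all polylogarithmic in $1/\varepsilon$ if and only if $k^{(j)}(0)\ne0$ for some odd $j$.*

## 5 Examples: When Polylogarithmic Scaling Holds

### 5.1 Examples of Kernels

**Example 1 (Powers and Matérn kernels).** Cut off $|w|^a$ smoothly beyond $|w|=\operatorname{diam}\mathcal D$. At infinity its Fourier transform is $c_a|\xi|^{-d-a}$ plus a rapidly decreasing function, and $c_a\neq0$ unless $a\in\{0,2,4,\dots\}$. For all other $a>1-d$, the kernel $|x-y|^a$ is therefore singular of order $d+a$.

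The kernel $\log|x-y|$ and every Matérn kernel are also singular. So is the informed parametrix $c_d\det\gamma(x)^{-1/2}|\gamma(x)^{-1/2}(x-y)|^{2-d}$, with $\sigma=2$ and $A=\gamma$.

**Example 2 (Analytic profiles).** Let $k$ be as in Corollary 1, and let $j$ be the least odd index with $k^{(j)}(0)\neq0$. Extend $k$ smoothly with compact support, and expand it at $0$ to arbitrarily high order. Even powers of $|w|$ are smooth, odd powers are covered by Example 1, and the remainder has arbitrarily many derivatives. Hence $\Phi$ is singular of order $d+j$.

### 5.2 Examples of Data Families

**Example 3 (Small data).** Applying $K_G$ to the principal eigenfunction gives $\|K_G\|\ge1/\lambda_1$. By (F1), $|\partial_z\alpha|\le\lambda_1/2$ for $|z|\le\delta$. Thus $\mathcal X_\delta$ satisfies Assumption 2.

**Example 4 (Large data).** For $\alpha(z)=-z^3$, every bounded data set satisfies Assumption 2. Indeed, $\pm R(1+K_G1)$ are super- and subsolutions for large $R$, and $\partial_z\alpha\le0$.

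## 6 Discussion

### 6.1 What the Network Must Know

The weights depend on the kernel only through its order and the bounds in Definition 2. Each signal is calibrated in the layer that transmits it. The proofs therefore remain valid if every layer uses a different member of $\mathfrak K$.

If $\gamma,\operatorname{div}\gamma,\mu,a_k$ are supplied as extra input channels, the same proof covers $C^\infty$ coefficients, with exponent $5$.

### 6.2 Scope

Like those of [FK], our results concern representation with exact integrals. They say nothing about training, where an informed kernel may still help. The hidden states vary on scales $\varepsilon^C$, so the bounds are not running times. The constants are large, and the exponents $5$ and $1/10$ are not optimized. We do not know whether Theorem 4 holds without the term $\log M$.

## 7 Proofs

A block has *cost $t$* if its depth is $O(t)$ and its magnitude is $e^{O(t)}$. A *channel* is a coordinate of a hidden state; complex channels are pairs of real ones. Fix integers $m>\sigma$ and $k_0>\sigma+d+4$, and put $b_j=d+j-\sigma$. Then $b_m>d$ and $b_{2m}\ge m+2$.

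### 7.1 Simulation of Stencils

#### 7.1.1 Kernel estimates and pointwise operations

**Lemma 1 (Kernel estimates).** *The following hold uniformly over $\mathfrak K$.*

1. *Derivatives of $\Phi$ of total order $j$ are $O(|x-y|^{-d-j})$, and are $O(|x-y|^{-b_j})$ if $j\ge m$. Moreover, $\|Kv\|_{C^1}\le C\|v\|_\infty$.*
2. *There is $r_0>0$ such that $|\nabla_x^j\Phi|$ and $|\nabla_y^j\Phi|$ are at least $c|x-y|^{-b_j}$, for $j\in\{m,2m\}$ and $0<|x-y|\le r_0$.*
3. *For $V\in C_c^{k_0}(\mathcal D)$ and $\omega\ge1$,*
$$e^{-i\omega x_j}K(e^{i\omega y_j}V)(x)=p(x,\omega e_j)V(x)-i\nabla_\xi p(x,\omega e_j)\cdot\nabla V(x)+O(\omega^{-\sigma-2}\|V\|_{C^{k_0}}).$$

*Proof.* The kernel of a symbol in $S^a_{1,0}$ has $j$-th derivatives $O(|x-y|^{-d-a-j})$ whenever $d+a+j>0$ [St, VI.4]. The choices $a=0$ and $a=-\sigma$ give the pointwise bounds. The choice $a=-\min(\sigma,\frac32)$ shows that $\Phi$ and $\nabla_x\Phi$ are weakly singular, which gives the $C^1$ bound.

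The tensors $\nabla_y^j\Phi$ and $(-1)^j\nabla_x^j\Phi$ have symbol $\pm(-i\xi)^{\otimes j}(\xi\cdot A\xi)^{-\sigma/2}$, up to a symbol of order $j-\sigma-\theta$ and a bounded compactly supported function. These remainders contribute $O(|x-y|^{\theta-b_j})$. The inverse Fourier transform of the leading term is smooth and homogeneous of degree $-b_j$ away from $0$. For $A=I$ its norm is rotation invariant. The norm is nonzero because $\xi_1^j|\xi|^{-\sigma}$ is not a polynomial. A linear change of variables gives part 2.

The left side in part 3 equals $(2\pi)^{-d}\int e^{ix\cdot\xi}p(x,\omega e_j+\xi)\widehat V(\xi)\,d\xi$. Expand $p$ to first order in $\xi$. By Peetre's inequality, the remainder is at most $C\omega^{-\sigma-2}(1+|\xi|)^{\sigma+4}$. This is integrable against $|\widehat V|\le C\|V\|_{C^{k_0}}(1+|\xi|)^{-k_0}$. ∎

**Lemma 2 (Pointwise operations).** *Let $\Lambda\ge2$ and $0<\eta\le\frac12$. Blocks perform the following operations while retaining the other channels.*

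1. *Sums, products, application of $K$, and fixed spline steps and clips: exactly, in depth $O(1)$.*
2. *The periodization $\sum_{z\in\mathbb L}\chi(x-z)$ of a plateau of side at most $h/2$: exactly, at cost $\log(1/\eta)$, if its inner side and transition width are at least $\eta$.*
3. *The map $t\mapsto e^{it}$: within $\eta$ in $C^1[-\Lambda,\Lambda]$, at cost $\log(\Lambda/\eta)$.*
4. *Inversion of a fixed-size matrix $0\le Y\le\Lambda$: within $\eta$ wherever $Y\ge1/\Lambda$, at cost $\log(\Lambda/\eta)$. For scalars this also holds in $C^1$.*
5. *A fixed function analytic near $\overline{\mathcal D}$: within $\eta$, in depth $O(\log^d(1/\eta))$, with magnitude and Lipschitz constant at most $\eta^{-C}$.*

The proof is in Appendix A.1.

#### 7.1.2 Differentiation and sampling

**Lemma 3 (Differentiation).** *Let $\chi',\chi''\in C_c^{k_0}(\mathcal D;[0,1])$ be given channels, with $\chi''=1$ near $\operatorname{supp}\chi'$ and $\|\chi''\|_{C^{k_0}}\le\Lambda$. There is a block of cost $\log(\Lambda/\eta)$ with the following property. Suppose that $\|V\|_{C^{k_0}}\le\Lambda$, that $\chi'=1$ on $\operatorname{supp}V$, and that $\|\widetilde V-V\|_\infty\le(\eta/\Lambda)^C$. Then the block maps $\widetilde V$ to within $\eta$ of $\nabla V$, uniformly on $\mathcal D$.*

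*Proof.* For real $V$, set $R_j[V]=\omega^{\sigma+1}\operatorname{Im}\big(e^{-i\omega x_j}K(e^{i\omega y_j}V)\big)$. Lemma 1 and Definition 2 give

$$R_j[V]=c_j(x)V+\sum_kP_{jk}\partial_kV+O(\|V\|_{C^{k_0}}/\omega),\qquad P_{jk}=\pm\sigma A_{jj}^{-\sigma/2-1}A_{jk}+O(\omega^{-\theta}),$$

with $c_j$ independent of $V$. For large $\omega$, both $P$ and $P^{-1}$ are uniformly bounded.

The block measures $P$ using test signals. It computes

$$\widetilde P_{jk}=R_j[y_k\chi'']-x_kR_j[\chi''],\qquad \zeta_j=R_j[\widetilde V]-\widetilde VR_j[\chi''].$$

On $\operatorname{supp}\chi'$ we have

$$\widetilde P=P+O(\Lambda/\omega),\qquad\zeta=P\nabla V+O\big(\Lambda^2/\omega+\omega^{\sigma+1}\|\widetilde V-V\|_\infty\big).$$

Take $\omega=C\Lambda^2/\eta$ and output $\chi'(\widetilde P^\top\widetilde P)^{-1}\widetilde P^\top\zeta$. Both $\widetilde P$ and $\zeta$ are bounded by $(\Lambda/\eta)^C$ on all of $\mathcal D$. It therefore suffices to compute the exponentials and the inverse to accuracy $(\eta/\Lambda)^{C'}$, by Lemma 2. ∎

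Choosing the tolerances backwards, we may apply Lemma 3 a fixed number $j$ of times. This yields $\nabla^jV$ at cost $\log(\Lambda/\eta)$ whenever $\|V\|_{C^{k_0+j}}\le\Lambda$.

**Lemma 4 (Sample and hold).** *Let $\mathbb L$ have spacing $h\le1$. Let $0<s\le ch$ and $\operatorname{dist}(\mathbb L,\partial\mathcal D)>10\sqrt d\,s$, and put $z^+=z+6se_1$. A block of cost $\log(1/s)$ maps each $v$ with $\|v\|_{W^{1,\infty}}\le\frac14$ to a channel $v^\sharp$ such that $|v^\sharp|\le1$ and*

$$|v^\sharp(x)-v(z)|\le C(s/h)^{m+2}\qquad\text{for }z\in\mathbb L\cap\mathcal D,\ x\in Q(z^+,s).$$

*Proof.* Each cube $Q(z,10s)$ lies inside $\mathcal D$ or outside $\overline{\mathcal D}$. Put $t=s^{m+2}$. Let $\varrho$ be a multiple of a periodized plateau, supported on the cubes $Q(z,t)$ and of unit mass on each. Compute $U[v]=K(\varrho v)$ and $U[1]=K\varrho$.

For $i=1,2,3$, let $\chi_i$ be a sufficiently smooth periodized plateau, equal to $1$ on $Q(z^+,is)$ and supported inside $Q(z^+,(i+1)s)$. These supports are at distance at least $s$ from $\operatorname{supp}\varrho$. By Lemma 1, $\chi_1U[v]$ and $\chi_1U[1]$ have $C^{k_0+2m}$ norms at most $s^{-C}$. Apply Lemma 3 with $\chi'=\chi_2$ and $\chi''=\chi_3$. It computes $\nabla^{2m}U[v]$ and $\nabla^{2m}U[1]$ on the cubes $Q(z^+,s)$, to within any fixed power of $s$.

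Write $b=b_{2m}$ and fix $x\in Q(z^+,s)$. Since $b>d$, we have $\sum_{z'\ne z}|z'-z|^{-b}\le Ch^{-b}$. Lemma 1 then gives

$$\big|\nabla^{2m}U[v](x)-v(z)\nabla^{2m}U[1](x)\big|\le C(ts^{-b}+h^{-b}),$$

$$|\nabla^{2m}U[1](x)|\ge cs^{-b}-Cts^{-b-1}-Ch^{-b}\ge c's^{-b}.$$

The quotient $\nabla^{2m}U[v]\cdot\nabla^{2m}U[1]\,/\,|\nabla^{2m}U[1]|^2$ thus equals $v(z)+O(t+(s/h)^b)$. Compute it by Lemma 2. Then clip it to $[-1,1]$ with a clip that fixes $[-\frac12,\frac12]$. ∎

#### 7.1.3 Completion of Theorem 3

By linearity, assume that $\psi$ is one plateau, supported inside a cube $S\not\ni0$. After rescaling, it suffices to treat $\|v\|_{W^{1,\infty}}\le\frac14$ with error $\eta^2/4$.

Split $\mathbb L$ into $q^d$ sublattices of spacing $qh$, where the constant $q$ is fixed in Step 1. We treat one sublattice $\mathbb L'$ and add the results. Write $S_z=(z+hS)\cap\overline{\mathcal D}$. We will choose $n=O(\log(1/\eta))$ first and then $s=\eta^C$. Let $v^\sharp$ be given by Lemma 4 on $\mathbb L'$.

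*Step 1: a broadcast of constant accuracy.* Put $s'=s/(m+1)$. Let $\varrho_0$ be a multiple of a plateau, of unit mass and supported in $Q(0,s')$. With $\Delta_i\varrho_0=\varrho_0(\cdot-s'e_i)-\varrho_0$, define

$$P_\nu(y)=(s')^{-m}\sum_{z\in\mathbb L'}\Delta_{\nu_1}\cdots\Delta_{\nu_m}\varrho_0(y-z^+),\qquad\nu\in\{1,\dots,d\}^m.$$

The term at $z$ is supported in $Q(z^+,s)$ and has $L^1$ norm $O(s^{-m})$. If $z\in\mathcal D$, its integral against $\Phi(x,\cdot)$ is an average of $\partial_y^\nu\Phi(x,\cdot)$ over that cube. If $z\notin\mathcal D$, it does not contribute to $K$.

Call a channel $\xi$ a *message* if there are unit complex numbers $\xi_z$ such that

$$|\xi-\xi_z|\le s^{m+1}\quad\text{on }Q(z^+,s),\ \text{for all }z\in\mathbb L'\cap\mathcal D.$$

Put $b=b_m$ and $F[\xi]=h^b\big(K(P_\nu\xi)\big)_\nu$. For $z\in\mathbb L'$ and $x\in S_z$,

$$F[\xi](x)=\mathbf 1_{\{z\in\mathcal D\}}\,\xi_z\,h^b\nabla_y^m\Phi(x,z)+O(q^{-b}+sh^{-d}).\tag{4}$$

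The error has three sources, each bounded by Lemma 1.

* Replacing $\xi$ by $\xi_{z'}$ on the $O(h^{-d})$ cubes costs $Ch^b\cdot h^{-d}\cdot s^{m+1}s^{-m}h^{-d}\le Csh^{-d}$.
* The sites $z'\neq z$ then contribute at most $Ch^b\sum|z'-z|^{-b}\le Cq^{-b}$.
* Replacing the average over $Q(z^+,s)$ by the value at $z$ costs $Cs/h$.

The same estimates give $|F[\xi]|+h|\nabla F[\xi]|\le C$ on $S_z$, provided $s\le h^d$.

For $h\le h_*$, Lemma 1 gives $h^b|\nabla^m_y\Phi(x,z)|\ge c_1$ on $S_z$, with $c_1$ independent of $q$. Fix $q$ large and take $s$ small, so that the error in (4) is at most $c_1/200$. On $S_z$ we then have $|F[1]|\ge0.99c_1$ if $z\in\mathcal D$, and $|F[1]|\le c_1/200$ otherwise. A fixed spline step applied to $|F[1]|^2$ gives a channel $\mathsf G$ equal to $\mathbf 1_{\{z\in\mathcal D\}}$ on each $S_z$.

Choose a fixed polynomial $\pi$ with $|t\pi(t)-1|\le1/100$ on $[c_1^2/2,C^2]$. Let $\mathsf w[\xi]$ be $\pi(|F[1]|^2)\,F[\xi]\cdot F[1]$, with real and imaginary parts clipped to $[-2,2]$ by a clip that fixes $[-\frac32,\frac32]$. Then $|\mathsf w[\xi]|\le3$ everywhere, and

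$$|\mathsf w[\xi]-\xi_z|\le\tfrac1{20},\qquad|\nabla\mathsf w[\xi]|\le C/h\qquad\text{on }S_z,\ z\in\mathbb L'\cap\mathcal D.\tag{5}$$

*Step 2: phase decoding.* By Lemma 2, a block of cost $\log(2^n/s)$ computes $E(t)=e^{it}(1+\zeta(t))$ with $|\zeta|+|\zeta'|\le s^{m+2}\le1/100$ on $|t|\le7\cdot2^n$. Suppose $s\le c2^{-n}h^{m+2}$. Then Lemma 4 shows that, for each $k<n$, the channel $E(2^kv^\sharp)$ is a message with $\xi_z=e^{i2^kv(z)}$. Put $\mathsf w_k=\mathsf w[E(2^kv^\sharp)]$ and compute successively

$$\vartheta_0=0,\qquad\vartheta_{k+1}=\vartheta_k+2^{-k}\operatorname{Im}\big(\mathsf w_kE(-2^k\vartheta_k)\big).$$

By induction, $|\vartheta_k|\le7$ everywhere. Each $\vartheta_k$ is $C^1$, because $K$ maps into $C^1$.

Fix $z\in\mathbb L'\cap\mathcal D$ and work on $S_z$. By (5), $\mathsf w_k=e^{i2^kv(z)}(1+\mathsf n_k)$ with $|\mathsf n_k|\le1/20$ and $|\nabla\mathsf n_k|\le C/h$. The scaled error $\mathsf e_k=2^k(v(z)-\vartheta_k)$ satisfies

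$$\mathsf e_{k+1}=2\Big[\mathsf e_k-\operatorname{Im}\Big(e^{i\mathsf e_k}(1+\mathsf n_k)\big(1+\zeta(\mathsf e_k-2^kv(z))\big)\Big)\Big].$$

If $|\mathsf e_k|\le\frac14$, then

$$|\mathsf e_{k+1}|\le2\big(\tfrac1{384}+0.061\big)<\tfrac14,$$

$$|\nabla\mathsf e_{k+1}|\le2\big(1-\cos\tfrac14+0.072\big)|\nabla\mathsf e_k|+C/h\le\tfrac12|\nabla\mathsf e_k|+C/h.$$

Since $\mathsf e_0=v(z)$ is a constant of size at most $\frac14$, we obtain $|\vartheta_n-v(z)|\le2^{-n}$ and $|\nabla\vartheta_n|\le C2^{-n}/h$ on $S_z$.

*Step 3: output.* Output $\mathsf G\,\vartheta_n\sum_{z\in\mathbb L'}\psi((x-z)/h)$. Its $C^1(\overline{\mathcal D})$ error is at most $C2^{-n}/h$, so $n=O(\log(1/\eta))$ suffices. All the requirements on $s$ then hold for $s=\eta^C$. There are $n$ successive stages, each of cost $\log(1/s)$. No weight depends on the member of $\mathfrak K$. ∎

### 7.2 Approximation of the Solution Operator to the Semilinear Elliptic Equation

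#### 7.2.1 A monotone formulation

Choose $r'\in(r,\delta_0)$ and $0\le\lambda<\lambda_1$ such that $\partial_z\alpha\le\lambda$ for $|z|\le r'$. Let $\kappa:\mathbb R\to[-r',r']$ be a spline clip that fixes $[-r,r]$ and has $0\le\kappa'\le1$. Then $\widetilde\alpha(x,z)=\alpha(x,\kappa(z))$ is bounded and Lipschitz, and $\partial_z\widetilde\alpha\le\lambda$.

For a weight $\varpi$, define $\mathcal A:H_0^1\to H^{-1}$ by

$$\langle\mathcal Av,\phi\rangle=\int_{\mathcal D}\varpi\gamma\nabla v\cdot\nabla\phi+\Big[(\operatorname{div}(\varpi\gamma)-\varpi\mu)\cdot\nabla v+\varpi\big(f-\widetilde\alpha(x,v+w_g)\big)\Big]\phi.\tag{6}$$

The function $v^*=u_{f,g}-w_g$ solves $\mathcal Av^*=0$. Since $\mathcal Lv^*$ is bounded, the $W^{2,p}$ estimates [GT, Theorem 9.15 and Lemma 9.17] give $\|v^*\|_{C^{1,1/2}(\overline{\mathcal D})}\le C$.

**Lemma 5 (A coercive weight).** *There is a polynomial $\varpi$, positive on $\overline{\mathcal D}$, for which $\mathcal A$ is Lipschitz and strongly monotone, uniformly over $\mathcal I$.*

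*Proof.* The operator $\mathcal L$ and its adjoint have the same principal eigenvalue, and the maximum principle holds below it [BNV]. Hence the solutions of $(\mathcal L+\lambda)\phi_0=0$ and $(\mathcal L^*+\lambda)\phi_1=0$ with boundary value $1$ are smooth and positive on $\overline{\mathcal D}$.

Take first $\varpi=\phi_1/\phi_0$, and write a test function as $v=\phi_0\zeta$. The product rule gives

$$\zeta(\mathcal L+\lambda)(\phi_0\zeta)=\tfrac12(\mathcal L+\lambda)(\phi_0\zeta^2)-\phi_0\,\gamma\nabla\zeta\cdot\nabla\zeta.$$

Integrating against $\phi_1$ and using Poincaré's inequality yields

$$-\int\varpi v(\mathcal L+\lambda)v=\int\phi_0\phi_1\,\gamma\nabla\zeta\cdot\nabla\zeta\ge c\|\nabla v\|_2^2.$$

This coercivity survives replacing $\varpi$ by a $C^1$-close polynomial. Together with $\partial_z\widetilde\alpha\le\lambda$, it gives strong monotonicity. Lipschitz continuity is immediate from (6). ∎

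#### 7.2.2 Multilevel spaces

Fix a small constant $h_0$. Put $h_\ell=2^{-\ell}h_0$ and $\mathbb L_\ell=x_0+h_\ell\mathbb Z^d$ for $0\le\ell\le J$, and write $h=h_J$. The $t$-neighbourhood of $\partial\mathcal D$ has volume $O(t)$. We can therefore choose $x_0$ with $\operatorname{dist}(\mathbb L_J,\partial\mathcal D)\ge ch^d$. Define

$$Z_\ell=\{z\in\mathbb L_\ell:\ z+h_\ell k\in\mathcal D\text{ for all }k\in\mathbb Z^d\text{ with }|k|\le4\sqrt d\}.$$

Every closed ball of radius $\sqrt d\,h_\ell/2$ meets $\mathbb L_\ell$. By the exterior ball condition, for $z\in\mathbb L_\ell$,

$$\operatorname{dist}(z,\mathcal D^c)>4\sqrt d\,h_\ell\ \Longrightarrow\ z\in Z_\ell\ \Longrightarrow\ \operatorname{dist}(z,\mathcal D^c)\ge3\sqrt d\,h_\ell.\tag{7}$$

Let $\phi_{\ell,z}$ be the multilinear hat functions, and let $V_\ell=\operatorname{span}\{\phi_{\ell,z}:z\in Z_\ell\}$. The refinement relation

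$$\phi_{\ell,z}=\sum_{|k|_\infty\le1}2^{-|k|_1}\phi_{\ell+1,z+h_{\ell+1}k}\tag{8}$$

and (7) give $V_0\subset\dots\subset V_J\subset H_0^1(\mathcal D)$. For a functional $\mathsf r$ on $V_J$, set

$$B\mathsf r=\sum_{\ell=0}^Jh_\ell^{2-d}\sum_{z\in Z_\ell}\langle\mathsf r,\phi_{\ell,z}\rangle\phi_{\ell,z}.$$

**Lemma 6 (BPX equivalence).** *The Hilbert norm $\|v\|_B=\langle B^{-1}v,v\rangle^{1/2}$ is equivalent to $\|\nabla v\|_2$ on $V_J$, uniformly in $J$ and $x_0$.*

The proof is in Appendix A.2.

By Lemmas 5 and 6, $B\mathcal A$ is strongly monotone and Lipschitz on $(V_J,\|\cdot\|_B)$, with constants $c_2$ and $C_2$ independent of $J$. For $t_0=c_2/C_2^2$, the map

$$\mathcal Sv=v-t_0B\mathcal Av$$

is therefore a contraction with factor $(1-c_2^2/C_2^2)^{1/2}$. Its fixed point is the Galerkin solution $v_J$.

Interpolate $v^*$ at the nodes of $Z_J$, with value $0$ at the other nodes. On cells whose vertices all lie in $Z_J$, the gradient error is $O(h^{1/2})$. The rest of $\mathcal D$ has volume $O(h)$. There $v^*=O(h)$, so the gradient error is $O(1)$. Céa's lemma gives

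$$\|\nabla(v_J-v^*)\|_2\le Ch^{1/2}.\tag{9}$$

#### 7.2.3 Completion of Theorem 2

Choose a level $j$ for which $\bar h=h_j$ is comparable to a small multiple of $\varepsilon^2$. Let $J$ be least with $h\le\bar h^{d+3}$, so that $J=O(\log(1/\varepsilon))$. By Lemma 2, compute the analytic fields in (6) within $h$, once, and retain them. This takes depth $O(J^d)$, or $O(1)$ for polynomial coefficients.

*Step 1: lattice steps.* A channel represents the array of its values on $\mathbb L_\ell\cap\mathcal D$, extended by zero. Apply Theorem 3 with $\eta=h^{C'}$, where $C'$ is a large constant.

For $k\in\mathbb Z^d\setminus\{0\}$, take a plateau $\psi$ centred at $-k$ and supported in $Q(-k,\frac14)$. Then $T_\psi$ acts on arrays as the shift $a\mapsto a(\cdot+h_\ell k)$. A product of shifts of the constant channel $1$ gives $\mathbf 1_{Z_\ell}$. A periodized plateau gives the indicator of $\mathbb L_\ell$ within $\mathbb L_{\ell+1}$.

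A *lattice step* does three things.

* It applies a fixed-size expression from Lemma 2(1), with coefficients at most $h^{-C}$, to finitely many shifts and indicators.
* It multiplies the result by some $\mathbf 1_{Z_\ell}$.
* It shifts by $h_\ell e_1$ and back.

The last operation leaves an array $a$ supported in $Z_\ell$ unchanged. Its purpose is to bound the $W^{1,\infty}$ norm of the channel by $C(1+\max|a|)/h$. So Theorem 3 remains applicable as long as the arrays are bounded by $h^{-C}$. Each lattice step then has depth $O(J^2)$ and adds an error of at most $h^{-C}\eta$, with $C$ independent of $C'$.

*Step 2: the iteration.* On each finest cell, freeze at one vertex all the fields in (6) except $\nabla v$, $\phi$ and $\nabla\phi$. Use the stored approximations of the coefficients. For $v,\phi\in V_J$, this changes (6) by at most $Ch(1+\|\nabla v\|_2)\|\nabla\phi\|_2$. The frozen version of the array $(\langle\mathcal Av,\phi_{J,z}\rangle)_{z\in Z_J}$ is one lattice step.

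By (8), restriction and prolongation between consecutive levels are lattice steps. To apply $B$, treat the levels one at a time: restrict to level $\ell$, scale, prolong back to level $J$, and add to an accumulator. This uses $O(J^2)$ steps and $O(1)$ channels.

Each restriction or prolongation multiplies maximum norms by at most $C$. The errors in one application of $\mathcal S$ therefore total at most $J^2C^{2J}h^{-C}\eta$, which is at most $h^2$ for large $C'$. Let $v^{(i)}\in V_J$ have the computed values on $Z_J$, starting from $v^{(0)}=0$. Then

$$\|v^{(i+1)}-\mathcal Sv^{(i)}\|_B\le Ch(1+\|v^{(i)}\|_B).$$

Since $\mathcal S$ is a contraction and $h$ is small, the iterates stay bounded in $H_0^1$ by induction. This also justifies the bound $h^{-C}$ on all the arrays. After $O(J)$ iterations, (9) gives an iterate $\widetilde v$ with $\|\widetilde v-v^*\|_2\le Ch^{1/2}$. The depth used is $O(J\cdot J^2\cdot J^2)=O(J^5)$.

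*Step 3: recovery in $C^1$ up to the boundary.* For $z\in Z_j$, put $\mathsf a_z=\bar h^{-d}\int\widetilde v\,\phi_{j,z}$. One mass-matrix step and $J-j$ restrictions compute this array. Since the hats are symmetric,

$$|\mathsf a_z-v^*(z)|\le C\bar h^{3/2}+C\bar h^{-d/2}h^{1/2}\le C\bar h^{3/2}.$$

Let $Z^\circ$ consist of the $z\in Z_j$ with $z+\bar he_i\in Z_j$ for all $i$. For such $z$, let $\mathsf b_z$ be the forward difference gradient of $\mathsf a$, and put $p_z(x)=\mathsf a_z+\mathsf b_z\cdot(x-z)$. For $x\in\overline{\mathcal D}$ with $|x-z|\le C\bar h$,

$$|p_z(x)-v^*(x)|+\bar h\,|\nabla p_z-\nabla v^*(x)|\le C\bar h^{3/2}.\tag{10}$$

By (7) and the interior ball condition, there is a constant $R$ such that each $x\in\overline{\mathcal D}$ has some $z\in Z^\circ$ with $\bar h\le|x-z|_\infty\le R\bar h$. Take a finite sum $\psi$ of plateaus avoiding the origin, with $\psi\ge1$ on $\{1\le|\cdot|_\infty\le R\}$. Define

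$$\widehat v(x)=\frac{\sum_{z\in Z^\circ}\psi((x-z)/\bar h)\,p_z(x)}{\sum_{z\in Z^\circ}\psi((x-z)/\bar h)}.$$

The denominator lies in $[1,C]$. The normalized weights thus form a partition of unity with gradients $O(1/\bar h)$. By (10), $\|\widehat v-v^*\|_{C^1}\le C\bar h^{1/2}\le\varepsilon/2$.

On $\mathbb L_j$, the numerator equals $T_\psi[\mathbf 1_{Z^\circ}(\mathsf a_z-\mathsf b_z\cdot z)]+x\cdot T_\psi[\mathbf 1_{Z^\circ}\mathsf b_z]$, and the denominator equals $T_\psi\mathbf 1_{Z^\circ}$. So, for large $C'$, Theorem 3 and Lemma 2(4) compute $\widehat v$ within $\varepsilon/2$ in $C^1$. Adding the retained input $w_g$ finishes the construction. All magnitudes are at most a fixed power of $1/h$, and hence of $1/\varepsilon$. ∎

### 7.3 Obtaining the Estimate on the BSDE Solution Operator

*Proof of Theorem 1.* By Example 3, Theorem 2 applies to $\mathcal X_\delta$. Use it with tolerance $\varepsilon/\max(1,C_T)$ and apply (F2). ∎

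### 7.4 Proof of Theorem 4

We may assume that $\varepsilon$ is small.

*Step 1: data that are locally indistinguishable.* Fix a closed cube $Q_0\subset K_0$. Divide it into $n$ cubes of side $h$, with centres $x_i$. Let $\chi_i$ be rescaled copies of one smooth bump, supported in these cubes and equal to $1$ on $Q(x_i,h/4)$.

Fix a small $c_0>0$, and let $U_\pm$ solve (2) with $f=0$ and $g=\pm c_0h^3$. By (F1), $\|U_\pm\|_{C^1}\le2c_0h^3$, and hence $U_\pm=\pm c_0h^3+O(h^6)$. Interior Schauder estimates give $\|U_\pm\|_{C^3(Q_0)}\le Cc_0h^3$. For $\mathbf s\in\{\pm1\}^n$, put

$$u_{\mathbf s}=\sum_i\chi_iU_{s_i},\qquad f_{\mathbf s}=\mathcal Lu_{\mathbf s}+\alpha(\cdot,u_{\mathbf s}).$$

Then $\|u_{\mathbf s}\|_{C^3}\le Cc_0$. So $(f_{\mathbf s},0)\in\mathcal X_\delta$, and $u_{\mathbf s}$ is the corresponding solution. On $Q(x_i,h/4)$ we have $f_{\mathbf s}=0$ and $s_iu_{\mathbf s}\ge c_0h^3/2$.

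*Step 2: from the BSDE error to signs.* Let $e=\Gamma^\Phi(f_{\mathbf s},0)-u_{\mathbf s}$. At time $T$, the killed $\mathcal L$-diffusion has a continuous positive density in $\mathcal D$. By (F3) and Cauchy–Schwarz,

$$c\int_{Q_0}|e|^{1/2}\le\mathbb E\big[\Upsilon_T|e(X_T)|^{1/2}\mathbf 1_{T<\tau}\big]\le\big(\mathbb E\Upsilon_T^3\big)^{1/2}\big(\mathbb E[\Upsilon_T^{-1}|e(X_T)|\mathbf 1_{T<\tau}]\big)^{1/2}\le C\varepsilon^{1/2}.$$

Take $h^3$ comparable to a large multiple of $\varepsilon$, so that $n\asymp\varepsilon^{-d/3}$. Then $|e|\le c_0h^3/8$ on at least $99\%$ of $\bigcup_iQ(x_i,h/4)$.

Average over $\mathbf s$ and over $y\in Q(0,h/4)$, and apply Markov's inequality. This gives one $y$ with the following property. For at least $90\%$ of the vectors $\mathbf s$, the bound $|e(x_i+y)|\le c_0h^3/8$ fails for at most $n/10$ indices $i$.

*Step 3: compressing the nonlocal terms.* Since $\Phi$ is analytic, a polynomial $\Phi_q$ of degree $q$ approximates it within $Ce^{-cq}$ on $\overline{\mathcal D}^2$ [Si].

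Fix $\mathbf s$. In each layer, freeze the nonlocal terms at the true hidden states, and replace $\Phi$ by $\Phi_q$ in them. What remains is a pointwise network. Its biases lie in the span of the $N$ frame functions and the polynomials of degree at most $q$. They are described by a vector $\mathbf c(\mathbf s)\in\mathbb R^P$, where

$$P\le(L+1)W\big(N+(q+1)^d\big).$$

Each pre-activation is perturbed directly by at most $CWM^2e^{-cq}$. While the perturbations are below $1$, each layer amplifies them by at most $CWM^2$. For $q=\lceil C(L\log(WM)+\log(1/\varepsilon))\rceil$, the output therefore changes by at most $c_0h^3/8$.

Both inputs vanish at the points $x_i+y$. The compressed outputs there are thus $F_i(\mathbf c(\mathbf s))$, for functions $F_i$ that do not depend on $\mathbf s$.

*Step 4: counting.* By Steps 2 and 3, $90\%$ of $\{\pm1\}^n$ lies within Hamming distance $n/10$ of a sign pattern of $(F_i)_{i\le n}$. A Hamming ball of that radius has at most $2^{0.47n}$ points. So there are at least $0.9\cdot2^{0.53n}$ patterns.

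On the other hand, $k$ polynomials of degree at most $D$ in $P$ variables have at most $(CkD)^P$ sign patterns [Wa]. Fix the signs of all the pre-activations in the earlier layers at the $n$ points. The at most $nW$ pre-activations of the next layer are then polynomials in $\mathbf c$ of degree at most $2^L$. Hence there are at most $(CnW2^L)^{P(L+1)}$ patterns, and

$$n\le CPL\big(L+\log(nW)\big).$$

Let $S=\max\{L,W,N,\log M,\log(1/\varepsilon)\}$. Then $q\le CS^2$, and so $\varepsilon^{-d/3}\le CS^{2d+4}$. Since $d/(6d+12)\ge1/10$, we get $S\ge c\varepsilon^{-1/10}$. For small $\varepsilon$, this maximum is not attained by $\log(1/\varepsilon)$. ∎

### 7.5 Proof of Corollary 1

If some odd derivative of $k$ is nonzero at $0$, apply Example 2 and Theorem 1. Otherwise $k(t)=\widetilde k(t^2)$, with $\widetilde k$ analytic near $[0,(\operatorname{diam}\mathcal D)^2]$. Then $\Phi$ is analytic and Theorem 4 applies. ∎

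## Appendix A: Two Standard Lemmata

### A.1 Proof of Lemma 2

(1) Skip connections copy and combine channels. The identities $t^2=\operatorname{ReQU}(t)+\operatorname{ReQU}(-t)$ and $4ab=(a+b)^2-(a-b)^2$ give products. With $b=1$, they turn any pre-activation, such as $Kv$ or $x_i$, into a channel.

A *spline step* is an affine reparametrization of

$$\frac1{(2k)!}\sum_{i=0}^{2k}(-1)^i\binom{2k}i\operatorname{ReQU}(t-i)^k,$$

which is $C^{2k-1}$ and increases from $0$ to $1$. Each factor of a plateau is a decreasing spline step in the distance to its centre. A *clip* is a bounded $C^1$ quadratic spline, with slope in $[0,1]$, that equals the identity on a given interval. It is a linear combination of $1$ and translates of ReQU.

(2) It suffices to treat one coordinate. Let $\rho=\eta/4$, and set

$$|t|_\rho=-t+\frac{\operatorname{ReQU}(t+\rho)-\operatorname{ReQU}(t-\rho)}{2\rho}.$$

This equals $|t|$ for $|t|\ge\rho$, and lies in $[0,\rho]$ otherwise.

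Enclose the range of the coordinate in an interval of length $2^kh=O(1)$ whose endpoints lie midway between bump centres. Let $y_0$ be the distance to its left endpoint, and put $y_i=|y_{i-1}-2^{k-i}h|_\rho$ for $1\le i\le k+1$. With exact absolute values, $y_{k+1}$ would be the distance to the nearest centre. By induction, either $y_i$ equals its exact counterpart, or both lie within $\rho$ of the same endpoint of $[0,2^{k-i}h]$. The profile of the plateau is constant within $\rho$ of each endpoint of $[0,h/2]$. So applying it to $y_{k+1}$ gives the exact value.

(3) Compute $(1+it2^{-n})^{2^n}$ by $n$ complex squarings. If $2^n\ge\Lambda^2$, the intermediate values are bounded and the $C^1$ error is $O(\Lambda^22^{-n})$.

(4) Set $X_0=I/\Lambda$ and $X_{i+1}=X_i(2I-YX_i)$. Then $I-YX_i=(I-Y/\Lambda)^{2^i}$ and $\|X_i\|\le2^i$. Take $i=O(\log(\Lambda/\eta))$. For the scalar $C^1$ claim, differentiate the identity.

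(5) Polynomials of degree $n=O(\log(1/\eta))$ attain accuracy $\eta$ [Si]. They are bounded on a ball, so their coefficients are at most $C^n$. Nested Horner evaluation takes width $O(1)$ and depth $O(n^d)$. ∎

### A.2 Proof of Lemma 6

For $v_\ell=\sum_zc_z\phi_{\ell,z}\in V_\ell$, put $[v_\ell]^2=h_\ell^{d-2}\sum_z c_z^2\asymp h_\ell^{-2}\|v_\ell\|_2^2$. The operator $B$ is the summation map $(v_\ell)_\ell\mapsto\sum_\ell v_\ell$ composed with its adjoint. Therefore

$$\|v\|_B^2=\min\Big\{\sum_\ell[v_\ell]^2:\ v=\sum_\ell v_\ell,\ v_\ell\in V_\ell\Big\}.$$

Let $k\le\ell$. The function $v_k$ is harmonic on each level-$k$ cell. So only the level-$\ell$ hats centred on faces of those cells contribute to $\int\nabla v_k\cdot\nabla v_\ell$. Their supports fill a fraction $O(2^{k-\ell})$ of each cell. Hence

$$\Big|\int\nabla v_k\cdot\nabla v_\ell\Big|\le C2^{(k-\ell)/2}[v_k][v_\ell].$$

Summing gives $\|\nabla v\|_2\le C\|v\|_B$.

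Conversely, extend $v$ by zero and put $I_\ell v=\sum_{z\in\mathbb L_\ell}(h_\ell^{-d}\int v\phi_{\ell,z})\phi_{\ell,z}$. This operator is local, is bounded on $L^2$, and reproduces affine functions. Splitting $v$ at frequency $1/h_\ell$ gives

$$\|v-I_\ell v\|_2^2\le C\int\min(1,h_\ell^4|\xi|^4)\,|\widehat v(\xi)|^2d\xi.$$

By (7), deleting the nodes outside $Z_\ell$ changes $I_\ell v$ by at most $C\|v\|_{L^2(\operatorname{dist}(\cdot,\partial\mathcal D)\le Ch_\ell)}$. Let $\Pi_\ell$ be the $L^2$ projection onto $V_\ell$. Summing over $\ell$ and using Hardy's inequality,

$$\sum_\ell h_\ell^{-2}\|v-\Pi_\ell v\|_2^2\le C\|\nabla v\|_2^2+C\int_{\mathcal D}\frac{v^2}{\operatorname{dist}(x,\partial\mathcal D)^2}\le C\|\nabla v\|_2^2.$$

The decomposition $v=\Pi_0v+\sum_{\ell\ge1}(\Pi_\ell-\Pi_{\ell-1})v$ and Poincaré's inequality now give $\|v\|_B\le C\|\nabla v\|_2$. ∎

## References

* [BMM] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10, 1998.
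* [BNV] H. Berestycki, L. Nirenberg, S. R. S. Varadhan. The principal eigenvalue and maximum principle for second-order elliptic operators in general domains. *Comm. Pure Appl. Math.* 47, 1994.
* [BPX] J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.* 55, 1990.
* [CDRZ] B. Chen, Q. Du, K. Ren, T.-Y. Zhou. Improving learning of Green's functions through kernel decomposition. arXiv:2610.09101.
* [FK] T. Furuya, A. Kratsios. Polynomial scaling is possible for neural operator approximations of structured families of BSDEs. arXiv:2410.14788.
* [FKPR] T. Furuya, A. Kratsios, D. Possamaï, B. Raonić. One model to solve them all: 2BSDE families via neural operators. arXiv:2511.01125.
* [GT] D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.
* [HGE] C. Heiß, I. Gühring, M. Eigel. Multilevel CNNs for parametric PDEs. arXiv:2304.00388.
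* [HHWZZ] M. Han, D. Z. Huang, Y. Wang, Y. Zhang, J. Zhou. Geometric generalization of neural operators from a kernel integral perspective. arXiv:2602.01498.
* [HLX] J. He, X. Liu, J. Xu. MgNO: efficient parameterization of linear operators via multigrid. arXiv:2310.19809.
* [Ki] A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
* [KY] R. Kornhuber, H. Yserentant. Multilevel methods for elliptic problems on domains not resolved by the coarse grid. *Contemp. Math.* 180, 1994.
* [LLS] S. Lanthaler, Z. Li, A. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221.
* [LLY] L. Lin, J. Lu, L. Ying. Fast construction of hierarchical matrix representation from matrix–vector multiplication. *J. Comput. Phys.* 230, 2011.
* [LS] M. Liu-Schiaffini et al. Neural operators with localized integral and differential kernels. arXiv:2402.16845.
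* [MS] C. Marcati, C. Schwab. Expression rates of neural operators for linear elliptic PDEs in polytopes. arXiv:2409.17552.
* [Si] J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. Amer. Math. Soc.* 105, 1962.
* [St] E. M. Stein. *Harmonic Analysis.* Princeton University Press, 1993.
* [Te] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
* [VC] V. Vaishampayan, S. Costa. Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources. *IEEE Trans. Inform. Theory* 49, 2003.
* [Wa] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
* [Za] E. Zarantonello. Solving functional equations by contractive averaging. MRC Technical Report 160, 1960.
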